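\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mbP}{\mathbb P}
\newcommand{\mbE}{\mathbb E}
\newcommand{\rad}{\mathrm{rad}}

\title{A Short Proof of Worst-case Optimality with\\ Light-Tailed Risk for Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Simchi-Levi, Zheng and Zhu on the stochastic $K$-armed bandit problem with horizon $T$. It states that, with an enlarged bonus, Successive Elimination and the Upper Confidence Bound policy each have (i) worst-case expected regret $O(\sqrt{KT\ln T})$ and (ii) a regret tail that decays as $\exp(-\Omega(x/\sqrt{KT}))$. We prove this theorem in about one page, for both policies and with no loss in any constant. On every sample path, the pseudo regret is at most an affine function of one random variable, the largest squared standardized estimation error. Hoeffding's inequality and one union bound show that this variable has an exponential tail, and (i) and (ii) both follow. The same variable gives the any-time version of the theorem. We also give a short proof of the accompanying lower bound.
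\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit (MAB) problem, a decision maker repeatedly chooses among $K$ arms with unknown mean rewards. Policies are usually ranked by their \emph{expected} regret. A clinical trial or a trading strategy is run only once, however, so its owner also cares about the chance of a very bad run. \citet{fan2021} showed that for policies optimized in expectation, this chance can decay only polynomially in the horizon $T$.

\citet{szz2022}, abbreviated SZZ below, found a simple remedy. They give an arm with $n$ observations a bonus of order at least $\sqrt{T\ln T/K}/n$. Successive Elimination (SE) and the Upper Confidence Bound (UCB) policy then keep their worst-case expected regret and acquire an exponential regret tail. This is the main result of SZZ (their Theorem 5). Its proof is far longer than the description of the policy. It divides the regret threshold among the arms, classifies the arms by their random numbers of pulls, and estimates four types of events for SE and two for UCB. The expectation has a separate proof. This paper addresses the following question. \textbf{\emph{Can one elementary inequality account for both guarantees and both policies?}}

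\subsection{Our Contributions}

\begin{enumerate}
\item We prove the main theorem of SZZ from a deterministic bound on the pseudo regret (Theorem~\ref{thm:main}). The only concentration tool is Hoeffding's inequality for a sum with a fixed bound on its number of terms, which we also prove. We need no allocation of the threshold among arms, no classification of arms by their pull counts, and no maximal inequality. Each of our bounds is at least as strong as the original one.

\item We recover the two MAB results that accompany the main theorem: the lower bound on the tail (Theorem~\ref{thm:lower}) and the any-time guarantee (Theorem~\ref{thm:any}). In the latter, the factor $2KT^3$ in front of the exponential term becomes $KT$.
\end{enumerate}

\subsection{Related Work}

UCB and SE go back to \citet{auer2002} and \citet{evendar2006}. The bonuses studied here and their guarantees are due to SZZ. We also borrow three ideas from their proofs. The first is to apply the arithmetic--geometric mean (AM--GM) inequality to a bonus proportional to $1/n$. The second is that an arm which outlasts the optimal arm in SE had the higher empirical mean when the optimal arm left. The third is to turn a sum over last pulling times into a sum over all periods. We use none of their lemmas. \citet{szz2023} refine the original ``split-and-conquer'' analysis to describe the trade-off between expectation and tail risk for a larger family of UCB policies.

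The closest later work is \citet{lee2026}, which builds on the \emph{quasi-optimism} of \citet{lee2025}: an index may fall below the optimal value, provided that the shortfall is controlled. For UCB with bonus $c/n$ and noise with variance proxy $\sigma^2$, their Section 6.1 bounds the pseudo regret by
\[
\frac{\sigma^2T\ln(4/\delta)}{c}+\frac32cK+\sum_k\Delta_k
\]
with probability at least $1-\delta$, for every $\delta$, where the $\Delta_k$ are the gaps. This settles a question of \citet[Section 17.1]{lattimore2020}. For that policy it is sharper than our bound, since we pay $\ln(KT)$ for using a plain union bound. Their results concern index policies whose bonus is a minimum of two terms, so they cover neither SE nor the maximum in \eqref{eq:rad}. We compare only with their statements, and we claim no priority for the UCB step of our proof, which is a form of quasi-optimism. The related device of charging a random shortfall of the optimal index to all $T$ periods appears in the analysis of MOSS \citep{audibert2009} given by \citet[Chapter 9]{lattimore2020}.

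What we add is that one random variable pays for this shortfall, for the overestimation of all other arms, and, in SE, for the loss of the optimal arm. To our knowledge, the only previous proof of the complete theorem is that of SZZ.

\subsection{Organization and Notation}

Section~\ref{sec:setup} fixes the model and the policies. Section~\ref{sec:fixed} states the main theorem and the lower bound, Section~\ref{sec:any} treats an unknown horizon, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix. We write $a\vee b=\max\{a,b\}$, $a_+=a\vee0$ and $[N]=\{1,\dots,N\}$.

\section{The Setup}\label{sec:setup}

Let $K\ge2$ and $T\ge K\vee3$. Arm $k$ has mean $\theta_k$. We label the arms so that arm $1$ is optimal, and we assume, as SZZ do, that $\Delta_k=\theta_1-\theta_k\le1$. Suprema over $\theta$ range over mean vectors with gaps at most $1$. In period $t$ the policy pulls arm $a_t$ and receives $r_t=\theta_{a_t}+\epsilon_t$. Conditionally on the past and on $a_t$, the noise has mean zero and satisfies
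\begin{equation}\label{eq:noise}
\mbP(\epsilon_t\ge y)\vee\mbP(\epsilon_t\le-y)\le e^{-y^2/(2\sigma^2)}\qquad(y\ge0).
\end{equation}
This includes the independent $\sigma$-subGaussian noise of SZZ. Let $n_k$ be the total number of pulls of arm $k$. The pseudo regret, the total noise and the empirical regret are
\[
R=\sum_{k=1}^Kn_k\Delta_k,\qquad N=\sum_{t=1}^T\epsilon_t,\qquad \hat R=T\theta_1-\sum_{t=1}^Tr_t=R-N.
\]
In particular, $\mbE[\hat R]=\mbE[R]$. We use the Hoeffding--Azuma inequality in the following form.

\begin{lemma}\label{lem:hoeffding}
Let $c_t\in\{-1,0,1\}$ be determined by the past and $a_t$. Suppose that on every path at most $m$ of $c_1,\dots,c_T$ are nonzero. Then for all $y\ge0$,
\[
\mbP\Big(\sum_{t=1}^Tc_t\epsilon_t\ge y\Big)\le\exp\Big(-\frac{y^2}{8\sigma^2m}\Big).
\]
\end{lemma}

\subsection{The Two Policies and Their Estimation Error}

Let $\hat\theta_k(n)$ be the average of the first $n$ rewards of arm $k$, and let $\rad(n)$ be a bonus.

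\medskip\noindent{\bf 1. UCB.} Pull each arm once. Afterwards, pull an arm that maximizes $\hat\theta_k(n)+\rad(n)$, where $n$ is that arm's current number of pulls. Ties are broken arbitrarily.

\medskip\noindent{\bf 2. SE.} All arms start active. In phase $n=1,2,\dots$, pull each active arm once. Then remove every arm $k$ for which some active arm $j$ has $\hat\theta_j(n)-\hat\theta_k(n)>2\,\rad(n)$. Stop after $T$ pulls, possibly within a phase.

\medskip\noindent{\bf 3. The largest standardized error.} Let $S_k(n)$ be the sum of the noise terms in the first $\min\{n,n_k\}$ pulls of arm $k$. Thus $\hat\theta_k(n)=\theta_k+S_k(n)/n$ for $1\le n\le n_k$. Each policy comes with a family of at most $K$ sequences:
\[
\mathcal W=\{-S_1,S_2,\dots,S_K\}\ \text{ for UCB},\qquad
\mathcal W=\{S_2-S_1,\dots,S_K-S_1\}\ \text{ for SE}.
\]
Define
\[
Z=\max_{W\in\mathcal W,\ n\in[T]}\frac{W(n)_+^2}{4n}.
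\]

\begin{lemma}\label{lem:Z}
On every sample path,
\begin{equation}\label{eq:line}
\frac{W(n)}{n}\le\frac{\beta}{n}+\frac{Z}{\beta}\qquad\text{for all }W\in\mathcal W,\ n\in[T],\ \beta>0.
\end{equation}
Moreover, $\mbP(Z>z)\le KTe^{-z/(4\sigma^2)}$ for all $z\ge0$. For UCB, $4\sigma^2$ may be replaced by $2\sigma^2$.
\end{lemma}

\section{The Fixed-time Case: Multi-armed Bandit}\label{sec:fixed}

We first state the main theorem and explain its proof. We then show that its rate of decay cannot be improved.

\subsection{One Pathwise Inequality Yields Both Guarantees}

\begin{theorem}\label{thm:main}
Let $\eta_1>0$, $\eta_2\ge0$ and $B=\sigma\sqrt{(\eta_1\vee\eta_2)KT\ln T}$. Run SE or UCB with
\begin{equation}\label{eq:rad}
\rad(n)=\sigma\sqrt{\frac{\ln T}{n}}\cdot\max\left\{\sqrt{\frac{\eta_1T}{nK}},\sqrt{\eta_2}\right\}.
\end{equation}
\begin{enumerate}
\item If $\eta_1\ge4$, then $\sup_\theta\mbE[R]\le4K+8B$.
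\item For every $x>0$,
\begin{equation}\label{eq:tail}
\sup_\theta\mbP(\hat R\ge x)\le\exp\left(-\frac{(x-K-8B)_+^2}{32\sigma^2T}\right)+KT\exp\left(-\frac{(x-K)_+\sqrt{\eta_1\ln T}}{16\sigma\sqrt{KT}}\right).
\end{equation}
\end{enumerate}
\end{theorem}

\noindent{\bf Proof Idea.} The bonus is at least $b/n$, where $b=\sigma\sqrt{\eta_1T\ln T/K}$. By \eqref{eq:line}, no relevant estimation error exceeds the bonus by more than $U=Z/b$. Either policy can then pull arm $k$ for the $(n+1)$th time only if $\Delta_k\le3\,\rad(n)+2U$. This stays true after SE loses the optimal arm: such a loss requires the bonus to be below $U$, and then every surviving arm has a gap below $2U$. Multiplying by $n$ and summing over the arms gives
\begin{equation}\label{eq:path}
R\le K+4B+\frac{2T}{b}\,Z\qquad\text{on every sample path.}
\end{equation}
The mean of $Z$ gives the first claim, and its tail gives the second.

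\medskip\noindent{\bf Remarks.}
\begin{enumerate}
\item Theorem~\ref{thm:main} contains Theorem 5 of SZZ. Their first claim is ours with the extra hypothesis $\eta_2\ge4$. Their second claim bounds the same probability by
\[
\exp\left(-\frac{x^2}{8K\sigma^2T}\right)+4K\exp\left(-\frac{(x-2K-8B)_+^2}{128\sigma^2KT}\right)+2K^2T\exp\left(-\frac{(x-2K)_+\sqrt{\eta_1\ln T}}{16\sigma\sqrt{KT}}\right).
\]
The two terms of \eqref{eq:tail} are at most the second and third terms here, respectively.

\item The original proof fixes $x$ and looks for an arm responsible for a regret of $x$. Giving each arm a share $x/K$ loses a factor $\sqrt K$, which the classification by pull counts serves to recover. We sum over the arms before taking any probability. The same $U$ applies to every pull and there are $T$ pulls in total, so the factor is never lost.

\item SZZ define subGaussian noise by \eqref{eq:noise}, but apply Hoeffding's inequality with variance proxy $\sigma^2$. That is a stronger assumption: a symmetric variable with values $\pm\sigma\sqrt{2\ln2}$ satisfies \eqref{eq:noise} and has variance above $\sigma^2$. We assume only \eqref{eq:noise}, so their theorem holds under either reading. Under the stronger one, the integral in the proof of Lemma~\ref{lem:hoeffding} can be skipped.
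\end{enumerate}

\subsection{Small Expected Regret Limits the Tail Decay}

\begin{theorem}\label{thm:lower}
Let the noise be independent $\mathcal N(0,\sigma^2)$. For any policy, let $\rho=\sup_\theta\mbE[R]$. Then for $0<x\le T/2$,
\[
\sup_\theta\mbP(\hat R\ge x)\ge\frac14\exp\left(-\frac{4\rho x}{\sigma^2(K-1)T}\right).
\]
\end{theorem}

Take $K=2$ and $x=cT^\alpha$, with $c\in(0,1/2)$ and $\alpha\in(1/2,1]$. If $\rho=o(T^{1/2+\varepsilon})$ for every $\varepsilon>0$, we obtain $T^{-\gamma}\ln\sup_\theta\mbP(\hat R\ge cT^\alpha)\to0$ for every $\gamma>\alpha-1/2$. This is Theorem 3 of SZZ. Trade-offs of this form are known \citep[Theorem 17.1]{lattimore2020}, and our proof is the standard relative entropy argument, as presented by \citet{garivier2019}. It is short because it tests only the sign of the total reward.

\section{Extension to the Any-time Setting}\label{sec:any}

Inequality \eqref{eq:line} holds for all $\beta$ at once. A bonus that grows with time therefore needs no further union bound.

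\begin{theorem}\label{thm:any}
Let $\eta>0$ and $B'=\sigma\sqrt{2\eta KT\ln T}$. Run UCB with the bonus $b_t/n$ in period $t$, where $b_t=\sigma\sqrt{\eta t(1\vee\ln(Kt))/K}$. Then for every $x>0$,
\[
\sup_\theta\mbP(\hat R\ge x)\le\exp\left(-\frac{(x-K-16B')_+^2}{64\sigma^2T}\right)+KT\exp\left(-\frac{(x-K)_+\sqrt{\eta\ln T}}{16\sigma\sqrt{KT}}\right).
\]
\end{theorem}

Comparing term by term, this implies Theorem 6 of SZZ, whose bound for the same policy is
\[
\exp\left(-\frac{x^2}{8K\sigma^2T}\right)+2KT^2\exp\left(-\frac{(x-2K-16B')_+^2}{512\sigma^2KT}\right)+2KT^3\exp\left(-\frac{(x-2K)_+\sqrt{\eta\ln T}}{16\sigma\sqrt{KT}}\right).
\]

\section{Conclusion}\label{sec:conclusion}

For the policies of SZZ, the pseudo regret grows at most linearly in a squared subGaussian error. This one fact explains both their optimal expected regret and their exponential tail, whether or not the horizon is known. We have not revisited their results on consistency or on linear bandits. A natural next step is to look for similar pathwise bounds for randomized policies such as Thompson Sampling.

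\newpage
\section*{Appendix}

\noindent{\bf Proof of Lemma~\ref{lem:hoeffding}.}
By scaling, take $\sigma=1$. Let $X$ have mean zero and satisfy \eqref{eq:noise}, and let $\lambda\ge0$. Writing $\mbE[e^{\lambda X}-1-\lambda X]$ as an integral of the two tails gives
\begin{align*}
\mbE[e^{\lambda X}]-1
&=\lambda\int_0^\infty\Big[(e^{\lambda s}-1)\mbP(X>s)+(1-e^{-\lambda s})\mbP(X<-s)\Big]ds\\
&\le\lambda\int_0^\infty(e^{\lambda s}-e^{-\lambda s})e^{-s^2/2}\,ds
=\lambda e^{\lambda^2/2}\int_{-\lambda}^{\lambda}e^{-s^2/2}\,ds
\le2\lambda^2e^{\lambda^2}\le e^{2\lambda^2}-1.
\end{align*}
The last step is $\lambda^2\le\sinh(\lambda^2)$. The same bound holds for $-X$. Conditioning on one period at a time, we get $\mbE\exp(\lambda\sum_tc_t\epsilon_t-2\lambda^2\sum_tc_t^2)\le1$. Since $\sum_tc_t^2\le m$, Markov's inequality bounds the probability in the lemma by $e^{2\lambda^2m-\lambda y}$. Take $\lambda=y/(4m)$. \hfill$\Box$

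\bigskip\noindent{\bf Proof of Lemma~\ref{lem:Z}.}
By the definition of $Z$ and AM--GM, $W(n)\le2\sqrt{nZ}\le\beta+nZ/\beta$, which is \eqref{eq:line}. If $Z>z$, then $W(n)>2\sqrt{nz}$ for one of at most $KT$ pairs $(W,n)$. Whether period $t$ is among the first $n$ pulls of a given arm is determined by the past and $a_t$. So Lemma~\ref{lem:hoeffding} applies to $W(n)$, with $m=2n$ for SE and $m=n$ for UCB. A union bound finishes the proof. \hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem~\ref{thm:main}.}
Fix $\theta$. Let $b=\sigma\sqrt{\eta_1T\ln T/K}$ and $U=Z/b$. Since $1\vee\sqrt s\le1+s/4$ for $s\ge0$,
\begin{equation}\label{eq:sandwich}
\frac bn\le\rad(n)\le\frac{B}{Kn}\left(1\vee\sqrt{\frac{nK}{T}}\right)\le\frac{B}{Kn}+\frac{B}{4T}.
\end{equation}
In particular, \eqref{eq:line} with $\beta=b$ gives
\begin{equation}\label{eq:error}
W(n)/n\le\rad(n)+U\qquad(W\in\mathcal W,\ n\in[T]).
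\end{equation}
We claim that if an arm $k\ne1$ is pulled for the $(n+1)$th time, where $n\ge1$, then
\begin{equation}\label{eq:gap}
\Delta_k\le3\,\rad(n)+2U.
\end{equation}

\begin{itemize}
\item[(a)] \emph{UCB.} At that moment arm $1$ has been pulled some number $m\ge1$ of times. By \eqref{eq:error} and the choice of arm $k$,
\[
\theta_1-U\le\hat\theta_1(m)+\rad(m)\le\hat\theta_k(n)+\rad(n)\le\theta_k+2\,\rad(n)+U.
\]

\item[(b)] \emph{SE.} If arms $1$ and $j\ne1$ are both pulled in phase $m$, then \eqref{eq:error} reads
\begin{equation}\label{eq:pair}
\Delta_j+\hat\theta_j(m)-\hat\theta_1(m)\le\rad(m)+U.
\end{equation}
Suppose that arm $1$ is pulled in phase $n$. Arm $k$ survives that phase, so $\hat\theta_k(n)-\hat\theta_1(n)\ge-2\,\rad(n)$, and \eqref{eq:pair} gives $\Delta_k\le3\,\rad(n)+U$.

Otherwise some arm $j$ removed arm $1$ at the end of a phase $m<n$, which arm $k$ survived. Hence
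\[
\hat\theta_k(m)\ge\hat\theta_j(m)-2\,\rad(m)>\hat\theta_1(m).
\]
Now \eqref{eq:pair} for arm $j$ gives $\rad(m)<U$, and \eqref{eq:pair} for arm $k$ gives $\Delta_k<\rad(m)+U<2U$.
\end{itemize}

This proves \eqref{eq:gap}. Apply it with $n=n_k-1$, multiply by $n$, and use \eqref{eq:sandwich} and $\Delta_k\le1$:
\[
n_k\Delta_k\le1+\frac{3B}{K}+n_k\left(\frac{3B}{4T}+2U\right).
\]
This inequality is trivial if $k=1$ or $n_k\le1$, so it holds for all $k$. Since $\sum_kn_k=T$, summing gives $R\le K+4B+2TU$, which is \eqref{eq:path}. We now deduce the two claims.

\begin{enumerate}
\item If $T\le4K$, then $R\le T\le4K$. Otherwise $eKT\le T^2$, and Lemma~\ref{lem:Z} gives
\[
\mbE[Z]\le\int_0^\infty\min\{1,KTe^{-z/(4\sigma^2)}\}\,dz=4\sigma^2\ln(eKT)\le8\sigma^2\ln T.
\]
For $\eta_1\ge4$ we obtain $2T\,\mbE[Z]/b\le16\sigma\sqrt{KT\ln T/\eta_1}\le4B$. By \eqref{eq:path}, $\mbE[R]\le K+8B$.

\item Let $y=x-K-8B$. If $y\le0$, the first term of \eqref{eq:tail} equals $1$. Otherwise write $x=(K+4B)+y/2+(x-K)/2$. By \eqref{eq:path} and Lemmas~\ref{lem:hoeffding} and~\ref{lem:Z},
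\begin{align*}
\mbP(R-N\ge x)&\le\mbP\left(-N\ge\frac y2\right)+\mbP\left(Z>\frac{b(x-K)}{4T}\right)\\
&\le\exp\left(-\frac{y^2}{32\sigma^2T}\right)+KT\exp\left(-\frac{b(x-K)}{16\sigma^2T}\right).
\end{align*}
Substituting the value of $b$ gives \eqref{eq:tail}. \hfill$\Box$
\end{enumerate}

\bigskip\noindent{\bf Proof of Theorem~\ref{thm:lower}.}
Let $\Delta=x/T\le1/2$ and $\theta=(0,-\Delta,\dots,-\Delta)$. Some arm $k\ne1$ has $\mbE_\theta[n_k]\le\rho/((K-1)\Delta)$. Obtain $\theta'$ from $\theta$ by changing the mean of arm $k$ to $\Delta$. Under $\theta'$ the optimal arm is $k$, and all gaps are at most $1$.

Let $F=\{\sum_tr_t\le0\}$, $p=\mbP_\theta(F)$ and $q=\mbP_{\theta'}(F)$. Under $\theta$ we have $\sum_tr_t\le N$, and $N$ is a centered Gaussian, so $p\ge1/2$. Under $\theta'$, the event $F$ is exactly $\{\hat R\ge x\}$.

The relative entropy between the laws of the history under $\theta$ and $\theta'$ equals $\mbE_\theta[n_k](2\Delta)^2/(2\sigma^2)$ \citep[Lemma 15.1]{lattimore2020}. By the data processing inequality, it is at least the relative entropy between the two laws of the indicator of $F$. Therefore
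\[
\frac{2\rho\Delta}{\sigma^2(K-1)}\ge p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}\ge p\ln\frac1q-\ln2\ge\frac12\ln\frac1{4q}.
\]
Solving for $q$ proves the theorem. \hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem~\ref{thm:any}.}
Consider an arm $k\ne1$ with $n=n_k-1\ge1$. Let $t$ be the period of its last pull, and let $m\ge1$ be the number of pulls of arm $1$ before $t$. Apply \eqref{eq:line} to $-S_1$ with $\beta=b_t$, and to $S_k$ with $\beta=4b_t$:
\[
\theta_1-\frac Z{b_t}\le\hat\theta_1(m)+\frac{b_t}m\le\hat\theta_k(n)+\frac{b_t}n\le\theta_k+\frac{5b_t}n+\frac Z{4b_t}.
\]
Since $b_s$ increases with $s$, we have $n/b_t\le\sum_{s:a_s=k}1/b_s$. Multiplying the display by $n$, adding at most $1$ for each arm's last pull, and summing over the arms gives
\[
R\le K+5Kb_T+\frac{5Z}4\sum_{s=1}^T\frac1{b_s}.
\]
Here $Kb_T\le B'$, because $K\le T$ and $T\ge3$. Let $\ell_s=1\vee\ln(Ks)$. Then $\ln T=\ln s+\ln(T/s)\le\ell_s\,(1+\frac12\ln(T/s))^2$ for $s\in[T]$. Bounding a decreasing sum by its integral,
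\[
\sum_{s=1}^T\sqrt{\frac{\ln T}{s\ell_s}}\le\int_0^T\frac{1+\frac12\ln(T/s)}{\sqrt s}\,ds=4\sqrt T.
\]
Hence, on every sample path,
\[
R\le K+5B'+\frac{5Z}{\sigma}\sqrt{\frac{KT}{\eta\ln T}}.
\]
Let $y=x-K-16B'$. The theorem is trivial if $y\le0$. Otherwise let $z=\sigma(x-K)\sqrt{\eta\ln T}/(8\sqrt{KT})$. If $Z\le z$ and $\hat R\ge x$, then $-N\ge\frac38(x-K)-5B'\ge\frac38y$. By Lemma~\ref{lem:hoeffding} and the UCB case of Lemma~\ref{lem:Z},
\[
\mbP(\hat R\ge x)\le\exp\left(-\frac{9y^2}{512\sigma^2T}\right)+KT\exp\left(-\frac{z}{2\sigma^2}\right).
\]
Since $9/512\ge1/64$, this is at most the stated bound. \hfill$\Box$

\end{document}
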